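\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vout}{\mathcal{V}^{\mathrm{out}}}
\newcommand{\yin}{\widehat y^{\,\mathrm{in}}}
\newcommand{\mad}{\tau_{\mathrm{MAD}}}
\newcommand{\miet}{\tau_{\mathrm{MIET}}}
\newcommand{\masp}{\tau_{\mathrm{MASP}}}
\newcommand{\tmax}{\tau_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{A Short Dissipativity Proof for Distributed Periodic\\
Event-triggered Control with Small Delays}
\author{Claude}
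\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dissipativity theorem of Scheres, Dolk, Chong,
Postoyan and Heemels for nonlinear multi-agent systems with asynchronous
sampling and small, receiver-dependent delays. Their storage function contains
a maximum over all subsets of the receivers that await a packet. We use instead
a sum of two norms, one unchanged by deliveries and the other constant during
flows. The design conditions, triggering mechanisms, timing bounds and supply
rate (taken to be continuous) are retained, and no auxiliary lemma is needed.
One item of the original statement has to be corrected: the upper bound on the
storage function must account for the data in transit, and we show that it is
false otherwise. Persistent flow is proved for solutions that respect the delay
bound, in the absence of finite escape times.
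\end{abstract}

\section{Introduction}

Agents that share a packet-based network can save communication by
broadcasting only when a local test calls for it. On digital hardware this test
is run at sampling times, which differ from agent to agent, and a broadcast
reaches each neighbor with a different delay. \citet[Theorem~1]{Scheres} design
triggering mechanisms that preserve a dissipativity property of the
network-free closed loop under these circumstances. This paper is about the
proof of that theorem.

The underlying method has a long history. Weighting the network-induced error
by the solution of a Riccati equation is the approach of \citet{Carnevale}. To
handle small delays, \citet{Heemels10} use two such weights, store the pending
correction of the error, and take a weighted maximum of the errors before and
after this correction. Dynamic triggering variables are due to \citet{Girard}
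and were combined with this analysis by \citet{Dolk17}. Non-uniform delays in
multi-agent systems are treated by \citet{DolkIFAC} for consensus and by
\citet{DolkReport} in a dissipativity framework, and \citet{Yu} allow large
delays on independent channels.

A broadcast to several receivers is delivered piece by piece, in an unknown
order. Let $e_i$ list the errors in the copies of the output of agent $i$ held
by its receivers, and let $q_i$ list the corrections that are on their way.
\citet{Scheres} anticipate every partial delivery by means of
\begin{equation}\label{eq:old}
 \widetilde W_i=\max\Big\{|e_i+q_i|,\
 \lambda_i\max_{\mathcal R}|e_i+q_i^{\mathcal R}|\Big\},
\end{equation}
where $\lambda_i\in(0,1)$, $\mathcal R$ ranges over the subsets of the waiting
receivers, and $q_i^{\mathcal R}$ retains only the corrections addressed to
$\mathcal R$. Four lemmas then follow this function through flows and jumps.
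Theirs is the only proof of the theorem that we know of.

Our contribution is a proof based on
\begin{equation}\label{eq:W}
 W_i:=|e_i+q_i|+\lambda_i|q_i|.
\end{equation}
Flows change only the first term. A delivery changes only the second, by
erasing a block of $q_i$. Hence the order of deliveries plays no role, and
there are no subsets to compare or active branches of \eqref{eq:old} to
differentiate. No constant is lost, because \eqref{eq:old} and \eqref{eq:W}
agree when $q_i=0$ and when $q_i=-e_i$, that is, just before and just after a
transmission. The weights and the outer form of the storage function remain
those of \citet{Scheres}. We have not seen \eqref{eq:W} in earlier work.

Three points in the original statement need attention.
\begin{enumerate}[(1)]
\item It includes an upper bound on the storage function in terms of the
distance to a set that ignores the data in transit. The original proof does not
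check this bound, and no storage function can satisfy it
(Proposition~\ref{prop}). We prove the bound with $q$ included. This gives the
original bound, in particular, whenever no packet is pending.
\item Persistent flow requires the small-delay assumption, which the original
problem statement imposes but the hybrid model does not fully enforce.
\item We take the supply rate to be continuous. This serves only to pass from
the almost-everywhere flow inequality, at which the original argument stops, to
the inequality at every point.
\end{enumerate}
Sections~\ref{sec:prelim}--\ref{sec:design} recall the setting and state the
result. The whole proof is in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_{\Sc}$ for the distance
to a closed set $\Sc$. If $U$ is locally Lipschitz on an open set, and $Z$ is
any null set containing the points where $U$ is not differentiable, then the
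Clarke directional derivative of $U$ satisfies
\begin{equation}\label{eq:clarke}
 U^\circ(\xi;w)=\limsup_{\zeta\to\xi,\ \zeta\notin Z}
 \langle\nabla U(\zeta),w\rangle,
\end{equation}
see \citet[Theorem~2.5.1 and its corollary]{Clarke}. Binary variables are held
fixed when taking derivatives.

\subsection{Graph theory}
The agents are the vertices $1,\dots,N$ of a digraph with edge set
$\mathcal E$, possibly with self-loops. Agent $i$ sends to the set
$\Vout_i:=\{m\mid(i,m)\in\mathcal E\}$, which has $N_i$ elements.

\subsection{Hybrid systems}
A hybrid system $\Hc$ on $\X$ flows by $\dot\xi=F(\xi,v)$ in $\mathcal C$ and
jumps by $\xi^+\in G(\xi)$ from $\mathcal D$, see \citet{Goebel} and
\citet{Heemels26}. Inputs $v$ are measurable, locally bounded functions of
$t\ge0$. A solution is \emph{persistently flowing} if its domain is unbounded
in $t$. There are \emph{no finite escape times} if no maximal solution ends
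with a bounded flow interval that is open on the right. The property considered
by \citet{Scheres} is the following.

\begin{definition}\label{def}
$\Hc$ is \emph{$(\tilde s,\Sc)$-flow-dissipative} if there are a locally
Lipschitz $U:\X\to\R_{\ge0}$ and
$\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that
\begin{enumerate}[(1)]
\item $\underline\alpha(|\xi|_{\Sc})\le U(\xi)\le\overline\alpha(|\xi|_{\Sc})$
on $\X$;
\item $U^\circ(\xi;F(\xi,v))\le\tilde s(\xi,v)$ for all $\xi\in\mathcal C$ and
all $v$;
\item $U(\xi^+)\le U(\xi)$ for all $\xi\in\mathcal D$ and $\xi^+\in G(\xi)$.
\end{enumerate}
\end{definition}

\section{System setup}

\subsection{Multi-agent systems}
Agent $i$ obeys
\[
 \dot x_i=f_i(x,\yin_i,v_i),\qquad y_i=h_i(x_i),
\]
with $f_i$ continuous and $h_i$ continuously differentiable. For each edge
$(i,m)$, agent $m$ holds a copy $\widehat y_i^m$ of $y_i$, which is constant
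between updates. The vector $\yin_i$ collects the copies held by agent $i$.
Symbols without an agent index, such as $x$ and $v$, denote stacked vectors.

\subsection{Digital platform}
Consecutive sampling times of agent $i$ are at least $d_i>0$ and at most
$\masp^i\ge d_i$ apart. At a sampling time, the agent decides whether to
broadcast $y_i$, using a variable $\eta_i\ge0$, and processes the packets in
its buffer. Its broadcasts are at least $\miet^i$ apart, where $\miet^i$ is no
smaller than the following delay bound $\mad^i$.

\begin{assumption}\label{ass}
Each receiver processes each packet of agent $i$ within time $\mad^i$ of its
transmission, and before the next transmission of agent $i$.
\end{assumption}

\section{Hybrid modeling}

\subsection{Overall system}
For an edge $(i,m)$, let $e_i^m:=\widehat y_i^m-y_i$. Put
$e_i:=(e_i^m)_{m\in\Vout_i}$, and let $e_i^{\mathrm{in}}$ collect the errors on
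the edges entering $i$. If $i$ has no self-loop, $e_i^i:=0$. The flags
$\ell_i^m,b_i^m\in\{0,1\}$ mark a packet that is traveling along $(i,m)$ and a
packet that is buffered at $m$, respectively. Put $p_i^m:=\ell_i^m+b_i^m$ and
$p_i:=\max_m p_i^m$, with $p_i:=0$ if $N_i=0$. Further, $r_i$ is the last value
sent by agent $i$, and $\tau_i$ and $\sigma_i$ are the times since its last
transmission and its last sample.

The state $\xi=(x,e,\tau,\sigma,r,\ell,b,\eta)$ ranges over the closed set $\X$
defined by
\[
 \tau_i\ge0,\quad\eta_i\ge0,\quad0\le\sigma_i\le\masp^i,\quad p_i^m\le1,
 \quad\text{and}\quad\tau_i\le\mad^i\ \text{ if }p_i=1.
\]
The \emph{pending corrections} are the following functions of the state:
\begin{equation}\label{eq:q}
 q_i^m:=p_i^m\,(r_i-y_i-e_i^m),\qquad q_i:=(q_i^m)_{m\in\Vout_i}.
\end{equation}

\subsection{Flow dynamics}
Substituting $\widehat y_i^m=h_i(x_i)+e_i^m$ gives $\dot x=f(x,e,v)$ and
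$\dot y_i=f_{y,i}(x,e,v)$, with $f$ and $f_{y,i}$ continuous. The flow set is
$\mathcal C:=\X$, and $F$ is given by
\[
 \dot x=f,\qquad\dot e_i^m=-f_{y,i},\qquad\dot\tau_i=\dot\sigma_i=1,\qquad
 \dot\eta_i=\Psi_i(\yin_i)-\varphi_i(\eta_i),
\]
with $r,\ell,b$ constant. Here $\varphi_i\in\mathcal K_\infty$. The function
$\Psi_i$, and the increments $\varrho_i$ and $\nu_i$ below, are given in
Section~\ref{sec:etm}.

\subsection{Jump dynamics}
The jump set $\mathcal D$ consists of the states in $\X$ with some
$\sigma_i\ge d_i$ or some $\ell_i^m=1$. Agent $i$ \emph{may sample} if
$\sigma_i\ge d_i$ and $\ell_i^m=0$ for all $m\in\Vout_i$. The map $G$ comprises
three kinds of jumps, in which unlisted variables keep their values.
\begin{enumerate}[a)]
\item \emph{Sampling with transmission.} If $i$ may sample, $p_i=0$,
$\tau_i\ge\miet^i$ and $\eta_i+\nu_i\le0$:
\[
 \tau_i^+=\sigma_i^+=0,\qquad r_i^+=y_i,\qquad\eta_i^+=\eta_i+\varrho_i,\qquad
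 (\ell_i^m)^+=1\ \text{ for }m\in\Vout_i.
\]
\item \emph{Sampling without transmission.} If $i$ may sample and
$\eta_i+\nu_i\ge0$: $\sigma_i^+=0$ and $\eta_i^+=\eta_i+\nu_i$.
\item \emph{Reception.} If $\ell_i^m=1$: $(\ell_i^m)^+=0$ and $(b_i^m)^+=1$.
\end{enumerate}
A jump of kind a) or b) also carries out, on each edge $(j,i)$ with $b_j^i=1$,
the \emph{delivery}
\begin{equation}\label{eq:delivery}
 (e_j^i)^+=r_j-y_j,\qquad(b_j^i)^+=0.
\end{equation}

\begin{remark}
This is the model of \citet{Scheres}, written edge by edge according to their
description of the jumps, and without the redundant variables of non-edges.
Their printed guard for a) tests only the flags $\ell_i^m$, while their proof
takes $p_i=0$, as we do in accordance with Assumption~\ref{ass}. The two guards
can differ only if $\tau_i=\miet^i=\mad^i$.
\end{remark}

\begin{remark}\label{rem:overdue}
Call a state \emph{overdue} if $b_i^m=1$, $\tau_i=\mad^i$ and $\sigma_m<d_m$
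for some edge $(i,m)$. The packet has then reached its deadline and its receiver
cannot yet sample, so Assumption~\ref{ass} excludes such states. They do belong
to $\X$, and an overdue state with $\ell=0$ and $\sigma=0$ admits neither a
flow nor a jump. Thus Assumption~\ref{ass} cannot be omitted from the claim of
persistent flow.
\end{remark}

\section{Design conditions}\label{sec:design}

The conditions and mechanisms of this section are those of \citet{Scheres},
with continuity of $s$ made explicit. They apply to every agent $i$.

\subsection{Growth of the network-induced error}
\begin{condition}\label{c1}
There are a function $H_i\ge0$ and a constant $L_i\ge0$ such that
$|f_{y,i}(x,e,v)|\le H_i(x,e_i^{\mathrm{in}},v)+L_i|e_i^i|$ for all $x,e,v$.
\end{condition}

\subsection{Inter-event times and allowable delays}
\begin{condition}\label{c2}
There are a locally Lipschitz function $V$, a non-empty closed set $\Xc$,
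functions $\underline\alpha_V,\overline\alpha_V\in\mathcal K_\infty$,
continuous functions $s$ and $\varsigma_i\ge0$, and constants
$\mu_i,\gamma_i>0$ such that
$\underline\alpha_V(|x|_{\Xc})\le V(x)\le\overline\alpha_V(|x|_{\Xc})$ for all
$x$ and, for all $e,v$ and almost all $x$,
\begin{equation}\label{eq:V}
 \langle\nabla V(x),f(x,e,v)\rangle\le s(x,e,v)+\sum_i
 \big(\gamma_i^2|e_i|^2-\mu_iN_iH_i^2-\varsigma_i(\yin_i)\big).
\end{equation}
\end{condition}

We express the next condition through
$c_{l,i}:=\lambda_i^{-l}\gamma_i\phi_{l,i}$, where $\phi_{0,i}$ and
$\phi_{1,i}$ are the Riccati solutions of \citet{Scheres}.

\begin{condition}\label{c3}
Let $\lambda_i\in(0,1)$, $\epsilon_i\in(0,1]$, $\miet^i\ge\mad^i>0$ and
$\tmax^i=\miet^i+\masp^i$. The equations
\begin{equation}\label{eq:ric}
 c_{l,i}'=-2\lambda_i^{-l}\sqrt{N_i}\,L_i\,c_{l,i}
 -\frac{c_{l,i}^2}{\mu_i\epsilon_i}-\lambda_i^{-2l}\gamma_i^2,
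 \qquad l\in\{0,1\},
\end{equation}
have solutions $c_{0,i}$ on $[0,\tmax^i]$ and $c_{1,i}$ on $[0,\mad^i]$ with
\begin{equation}\label{eq:timing}
 c_{0,i}(\tmax^i)\ge\lambda_i^2c_{1,i}(0)>0,\qquad
 c_{1,i}\ge c_{0,i}\ \text{ on }[0,\mad^i].
\end{equation}
\end{condition}

\subsection{Event-triggering mechanism design}\label{sec:etm}
\begin{condition}\label{c4}
There is a locally Lipschitz function $\underline H_i$ such that
$0\le\underline H_i(\yin_i)\le H_i(x,e_i^{\mathrm{in}},v)$ for all $x,e,v$.
\end{condition}

The mechanism is
\begin{subequations}\label{eq:etm}
\begin{align}
 \Psi_i&:=\varsigma_i+(1-\epsilon_i)\mu_iN_i\underline H_i^2,\label{eq:Psi}\\
 \varrho_i&:=\big(c_{0,i}(\miet^i+\sigma_i)-\lambda_i^2c_{1,i}(0)\big)|e_i|^2,
 \label{eq:rho}\\
 \nu_i&:=(1-\omega_i)\big(c_{0,i}(\miet^i+\sigma_i)-c_{0,i}(\miet^i)\big)
 |e_i|^2,\label{eq:nu}
\end{align}
\end{subequations}
where $\omega_i=1$ if $\tau_i<\miet^i$, $\omega_i=0$ if $\tau_i>\miet^i$, and
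every $\omega_i\in[0,1]$ is allowed if $\tau_i=\miet^i$.

\subsection{Main result}
The target set and the supply rate of \citet{Scheres} are
\[
 \Sc:=\{\xi\in\X\mid x\in\Xc,\ e=0,\ \eta=0\},\qquad
 \tilde s(\xi,v):=s(x,e,v)-\sum_i\varphi_i(\eta_i).
\]
To account for the data in transit, put
$\delta(\xi):=(|\xi|_{\Sc}^2+|q|^2)^{1/2}$.

\begin{theorem}\label{thm}
Let Conditions~\ref{c1}--\ref{c4} hold and let $\Hc$ use the mechanism
\eqref{eq:etm}. There are a locally Lipschitz $U:\X\to\R_{\ge0}$ and
$\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that
\begin{enumerate}[(i)]
\item $\underline\alpha(|\xi|_{\Sc})\le\underline\alpha(\delta(\xi))\le U(\xi)
\le\overline\alpha(\delta(\xi))$ on $\X$;
\item $U^\circ(\xi;F(\xi,v))\le\tilde s(\xi,v)$ for all $\xi\in\mathcal C$ and
all $v$;
\item $U(\xi^+)\le U(\xi)$ for all $\xi\in\mathcal D$ and $\xi^+\in G(\xi)$.
\end{enumerate}
Moreover, if there are no finite escape times, every maximal solution is
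persistently flowing or ends in an overdue state. In that case, every maximal
solution that respects Assumption~\ref{ass} is persistently flowing.
\end{theorem}

Items (i)--(iii) contain all of Definition~\ref{def}, except that the upper
bound involves $\delta(\xi)$ in place of $|\xi|_{\Sc}$. A correction here is
unavoidable.

\begin{proposition}\label{prop}
If $\mathcal E\ne\emptyset$, no function $U$ satisfies both (1) and (3) of
Definition~\ref{def} for this system and this set $\Sc$.
\end{proposition}
\begin{proof}
Fix an edge $(i,m)$. Take a state with $x\in\Xc$, with $e,\eta,\tau,\ell$ all
zero, and with $b_i^m=1$, $\sigma_m=d_m$ and $r_i\ne y_i$. It lies in $\Sc$, so
(1) gives $U(\xi)=0$. Agent $m$ can make a jump of kind b), after which
$e_i^m=r_i-y_i\ne0$. Now (1) gives $U(\xi^+)>0$, contradicting (3).
\end{proof}

\begin{remark}
If each agent has no pending packet or has just transmitted, then $|q|\le|e|$,
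so $\delta(\xi)\le\sqrt2\,|\xi|_{\Sc}$ and the original upper bound holds. This
covers the initialization of \citet{Scheres}, in which all agents transmit at
time zero. Also, $r$ affects the other variables only through $q$. If $q$
replaces $r$ as the memory state, in the manner of \citet{Heemels10}, then
$\delta$ is the distance to $\{x\in\Xc,\ e=q=0,\ \eta=0\}$, and the same proof
yields Definition~\ref{def} verbatim for that set.
\end{remark}

\section{Case study}

Consider $N\ge2$ single integrators $\dot x_i=u_i$, $y_i=x_i$, on a connected
undirected graph with Laplacian $\mathcal L$ and degrees $k_i\le k$. Add a
self-loop at each vertex, so that $N_i=k_i+1$, and let
$u_i=\sum_{m\sim i}(\widehat y_m^i-\widehat y_i^i)$. The entries of
$w:=u+\mathcal Lx$ are $w_i=\sum_{m\sim i}(e_m^i-e_i^i)$, so
$|w|^2\le k(k+1)|e|^2$ by the Cauchy--Schwarz inequality. For
$V=x^\top\mathcal Lx$ we have
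\[
 \langle\nabla V,u\rangle=|w|^2-|\mathcal Lx|^2-|u|^2.
\]
Thus Conditions~\ref{c1}, \ref{c2} and \ref{c4} hold with
$\Xc=\ker\mathcal L$, $H_i=\underline H_i=|u_i|$, $L_i=0$, $\varsigma_i=0$,
$\mu_i=1/N_i$, $\gamma_i^2=k(k+1)$ and $s=-|\mathcal Lx|^2$. For any timing
parameters that satisfy Condition~\ref{c3}, Theorem~\ref{thm} gives
$\int|\mathcal Lx|^2\,dt\le U(\xi(0,0))$ along solutions. When an agent of
degree three has just transmitted, \eqref{eq:old} is a maximum of $17$ terms,
whereas \eqref{eq:W} has two terms for every degree.

\section{Conclusion}

Splitting the network-induced error into its value after delivery and the
pending correction removes the need to enumerate partial deliveries. The flow
and jump inequalities of \citet{Scheres} then follow, with unchanged constants,
from the triangle inequality and one completion of squares. The same splitting
supplies the term missing from the original upper bound on the storage
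function.

\appendix
\section{Proof of Theorem~\ref{thm}}

\noindent\textbf{Step I.} \emph{The storage function.}
With $W_i=|e_i+q_i|+\lambda_i|q_i|$, define
\[
 U:=V(x)+\sum_i(\eta_i+E_i),\qquad
 E_i:=c_{p_i,i}(\theta_i)\,W_i^2,\qquad
 \theta_i:=\min\{\tau_i,\ \miet^i+\sigma_i\}.
\]
By \eqref{eq:ric}, $c_{0,i}$ has a negative derivative wherever it is
non-negative. As $c_{0,i}(\tmax^i)>0$, it is therefore positive and decreasing
on $[0,\tmax^i]$. By \eqref{eq:timing}, $c_{1,i}$ is positive on $[0,\mad^i]$,
and $\nu_i\le0\le\varrho_i$. In particular all jumps keep $\eta_i\ge0$, and so
$G(\mathcal D)\subseteq\X$.

On $\X$ we have $0\le\theta_i\le\tmax^i$, and $\theta_i\le\mad^i$ if $p_i=1$.
Hence $U$ is well defined and locally Lipschitz, and the weights
$c_{p_i,i}(\theta_i)$ lie between two positive constants. Since $W_i$ is a norm
of $(e_i,q_i)$, the function $U$ lies between two positive multiples of
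$V(x)+|\eta|+|e|^2+|q|^2$. Item (i) follows from the bounds on $V$, because
$\delta(\xi)^2=|x|_{\Xc}^2+|\eta|^2+|e|^2+|q|^2$.

\medskip
\noindent\textbf{Step II.} \emph{Flows.}
Fix $v$ and the flags. Continue the solutions of \eqref{eq:ric} slightly beyond
their intervals, keeping them positive, and set $\varphi_i=0$ on $\R_{<0}$.
Then $U$, $F$ and $\tilde s$ are defined on an open neighborhood of the part of
$\X$ with these flags. At almost every point of it, the locally Lipschitz
functions $V$, $\theta_i$, $|e_i+q_i|$ and $|q_i|$ are differentiable. At such
a point, let a dot denote the derivative in the direction $F(\xi,v)$.

Write $p=p_i$ and $c=c_{p,i}(\theta_i)$. We have
\begin{equation}\label{eq:eW}
 |e_i|\le\lambda_i^{-p}W_i,
\end{equation}
since $q_i=0$ if $p=0$, and by the triangle inequality if $p=1$. Moreover,
$\dot\theta_i=1$, and $\dot q_i=0$ by \eqref{eq:q}. Condition~\ref{c1} and
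\eqref{eq:eW} thus give
\[
 \dot W_i\le|\dot e_i|=\sqrt{N_i}\,|f_{y,i}|
 \le\sqrt{N_i}\,\big(H_i+L_i\lambda_i^{-p}W_i\big).
\]
In $\dot E_i=c_{p,i}'(\theta_i)W_i^2+2cW_i\dot W_i$, the terms containing $L_i$
now cancel by \eqref{eq:ric}. Completing the square and using \eqref{eq:eW}
again, we get
\[
 \dot E_i\le2cW_i\sqrt{N_i}\,H_i-\frac{(cW_i)^2}{\mu_i\epsilon_i}
 -\gamma_i^2\lambda_i^{-2p}W_i^2
 \le\epsilon_i\mu_iN_iH_i^2-\gamma_i^2|e_i|^2.
\]
By \eqref{eq:Psi} and Condition~\ref{c4},
\[
 \dot\eta_i\le\varsigma_i+(1-\epsilon_i)\mu_iN_iH_i^2-\varphi_i(\eta_i).
\]
Adding these two bounds, for all $i$, to \eqref{eq:V} gives
$\dot U\le\tilde s$ almost everywhere (by Fubini's theorem, if the exceptional
set in Condition~\ref{c2} depends on $e$). As $F$ and $\tilde s$ are continuous
and $\nabla U$ is locally bounded, \eqref{eq:clarke} yields (ii).

\medskip
\noindent\textbf{Step III.} \emph{Jumps.}
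A reception preserves $p_i^m$ and hence $U$. A sampling jump of agent $i$
consists of the resets listed in a) or b), followed by deliveries. We check
these operations one at a time.

A delivery \eqref{eq:delivery} adds $q_j^i$ to $e_j^i$ and sets $q_j^i$ to
zero. It preserves $e_j+q_j$ and does not increase $|q_j|$, so it does not
increase $W_j$. The weight either stays the same or changes from
$c_{1,j}(\theta_j)$ to $c_{0,j}(\theta_j)$, which is no larger because
$\theta_j\le\mad^j$. Thus $U$ does not increase.

The resets affect only the term $\eta_i+E_i$. In b) with $\tau_i\le\miet^i$, we
have $\theta_i^+=\theta_i=\tau_i$, so $E_i^+=E_i$, while $\nu_i\le0$. In the
remaining cases $p_i=0$, either by the guard of a) or because
$\tau_i>\miet^i\ge\mad^i$. Hence $E_i=c_{0,i}(\theta_i)|e_i|^2$, and
\[
 E_i^+=\begin{cases}
 \lambda_i^2c_{1,i}(0)|e_i|^2&\text{in a), where }q_i^+=-e_i,\ \theta_i^+=0,\\
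 c_{0,i}(\miet^i)|e_i|^2&\text{in b), where }q_i^+=0,\ \theta_i^+=\miet^i.
 \end{cases}
\]
In both cases, \eqref{eq:rho}--\eqref{eq:nu} and the monotonicity of $c_{0,i}$
give
\[
 \eta_i^++E_i^+=\eta_i+c_{0,i}(\miet^i+\sigma_i)|e_i|^2\le\eta_i+E_i.
\]
This proves (iii).

\medskip
\noindent\textbf{Step IV.} \emph{Persistent flow.}
Suppose that a maximal solution is confined to $t\le T<\infty$. Agent $i$
samples at most $1+T/d_i$ times. Each reception clears a flag $\ell_i^m$ that
was set initially or at one of these samples. So there are finitely many jumps
and, in the absence of finite escape times, the solution has a last point
$\xi\in\X$.

No jump is possible at $\xi$, so $\ell=0$. An agent with $\sigma_i\ge d_i$
could jump: by b) with $\omega_i=1$ if $\tau_i\le\miet^i$, and otherwise, as
then $p_i=0$, by a) or b) according to the sign of $\eta_i+\nu_i$. Hence
$\sigma_i<d_i\le\masp^i$ for all $i$.

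If $\xi$ is not overdue, it follows that $\tau_i<\mad^i$ whenever $p_i=1$, so
no timer is at its upper limit. Carath\'eodory's existence theorem gives a
local solution of $\dot\xi=F(\xi,v(t))$ from $\xi$, with $\varphi_i$ extended
as in Step~II. It keeps $\eta_i\ge0$, because $\dot\eta_i=\Psi_i\ge0$ wherever
$\eta_i<0$. It therefore stays in $\X$ for a positive time, contradicting
maximality. So $\xi$ is overdue, which Assumption~\ref{ass} excludes by
Remark~\ref{rem:overdue}.\qed

\end{document}
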